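# A necessary and sufficient condition for the convergence of local eigenvector processes of generalized Wigner matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u_k,u_\ell$ be eigenvectors of a real symmetric generalized Wigner matrix whose normalized entries have bounded moments of every order. Let $(A_t)$ be a bounded family of traceless symmetric matrices indexed by a compact metric space. Provided that an explicit covariance converges, we show that $(\sqrt N\langle u_k,A_tu_\ell\rangle)_t$ has a continuous Gaussian limit if and only if the Gaussian chaos $N^{-1/2}\langle g,A_tg'\rangle$ is asymptotically equicontinuous. The indices are arbitrary, edges included, and the entries may be discrete. The criterion is the same for all such ensembles, whereas the covariance depends on the variance profile and on the energies. On $[0,1]$, Hölder regularity of the observables can thus be relaxed to a logarithmic modulus of continuity, whose optimal exponent we determine.

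## I. Introduction and main results

Eigenvectors of large symmetric matrices with independent entries resemble uniform vectors on the sphere in many respects. They are delocalized [EKYY13, BEK+14], and finitely many of their projections are asymptotically Gaussian [KY13, BY17, BL26]. The law of their largest entries has recently been identified [BBS26, Osm26, BL26].

The overlaps of two eigenvectors with a deterministic traceless symmetric matrix $A$,
$$X_{k\ell}(A)=\sqrt{\frac{N}{1+\delta_{k\ell}}}\,\langle u_k,Au_\ell\rangle, \tag{1.1}$$
involve all coordinates at once. For bounded $A$, eigenstate thermalization states that they are at most $N^\varepsilon$ [CES21, BL22, CEH23, ADXY24, ER24]. For Wigner matrices their fluctuations are Gaussian, in the bulk [CES22, BC24] and at the edge [BCLX23, HHW25]. For generalized Wigner matrices, [BL22] treats projections of rank between $N^\varepsilon$ and $N^{1-\varepsilon}$.

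Functional limit theorems were first studied for sums over a macroscopic number of eigenvectors [Sil81, BG12, BPZ14]. Benigni and Rezaei Feyzabady [BRF25] introduced the local processes $(X_{k\ell}(A_t))_{t\in[0,1]}$. Write $\langle A\rangle=N^{-1}\operatorname{Tr}A$ and $|A|_2=\langle A^2\rangle^{1/2}$. Their main theorem asserts convergence to a Gaussian process with covariance $\lim\langle A_sA_t\rangle$. It concerns bulk indices, and assumes a lower bound on $|A_t|_2$ together with
$$|A_t-A_s|_2^2\le C|t-s|^\gamma. \tag{1.2}$$
They expect the result to persist at the edge. Here we find the exact condition that replaces (1.2), throughout the spectrum and on any compact index space.

**Definition 1.1.** A *generalized Wigner matrix* is a real symmetric $N\times N$ matrix $W$ whose entries $(w_{ij})_{i\le j}$ are independent and centered, and whose variances $S=(s_{ij})$ and moments satisfy
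$$\frac cN\le s_{ij}\le\frac CN,\qquad \sum_i s_{ij}=1,\qquad \mathbb E|\sqrt Nw_{ij}|^q\le C_q\quad\text{for all }q.$$

Its eigenvalues are $\lambda_1\le\dots\le\lambda_N$, and its orthonormal eigenvectors $u_k$ are given independent uniform signs. An *observable* is a deterministic traceless real symmetric matrix whose norm is bounded by a constant.

Let $\gamma_k$ be the $k/N$-quantile of the semicircle law $\rho_{sc}$, and let $P_n(2\cos\phi)=\sin((n+1)\phi)/\sin\phi$ be its orthonormal polynomials. For observables $A,B$ with diagonals $a,b\in\mathbb R^N$, set
$$\sigma_{k\ell}(A,B)=\langle AB\rangle+\frac1N\sum_{n\ge1}P_n(\gamma_k)P_n(\gamma_\ell)\langle a,S^nb\rangle. \tag{1.3}$$
The norm of $S$ on $\mathbf 1^\perp$ is at most $1-c$, and
$$\sum_{n\ge0}P_n(2\cos\phi)P_n(2\cos\psi)\theta^n=\frac{1-\theta^2}{|1-\theta e^{i(\phi+\psi)}|^2\,|1-\theta e^{i(\phi-\psi)}|^2}. \tag{1.4}$$
Hence $\sigma_{k\ell}(A,A)\asymp|A|_2^2$.

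Throughout, $g,g'$ are independent standard Gaussian vectors. For a set $\mathcal B$ of observables, put
$$\mathfrak m(\mathcal B)=N^{-1/2}\,\mathbb E\sup_{B\in\mathcal B}|\langle g,Bg'\rangle|.$$
Observables and indices may depend on $N$.

**Theorem 1.2.** *Let $W$ be a generalized Wigner matrix and $(\mathbb T,d)$ a compact metric space. Fix $p\in\mathbb N$. For $i\le p$, let $(A_{i,t})_{t\in\mathbb T}$ be a family of observables, and let $\{k_i,\ell_i\}$ be distinct unordered pairs in $\{1,\dots,N\}$, with $k_i=\ell_i$ allowed. Suppose that $\sigma_{k_i\ell_i}(A_{i,s},A_{i,t})\to K_i(s,t)$ for all $s,t$. The following are equivalent.*

1. *The processes $(X_{k_i\ell_i}(A_{i,t}))_{t\in\mathbb T}$ converge jointly in distribution, in the uniform topology, to processes with continuous paths.*
2. *For every $i$,*
$$\lim_{\delta\to0}\limsup_{N\to\infty}\ \mathfrak m\big(\{A_{i,s}-A_{i,t}:d(s,t)\le\delta\}\big)=0. \tag{1.5}$$

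*In that case the limits are independent centered Gaussian processes with covariances $K_i$.*

The equivalence comes from the following statement, in which the size and structure of the set are unrestricted.

**Theorem 1.3.** *For every generalized Wigner matrix, all indices $k,\ell$ and every sequence $\mathcal B=\mathcal B_N$ of sets of observables,*
$$\sup_{B\in\mathcal B}|X_{k\ell}(B)|\to0\ \text{ in probability}\quad\Longleftrightarrow\quad\mathfrak m(\mathcal B)\to0.$$

Condition (1.5) can be checked with covering numbers.

**Corollary 1.4.** *Let $(A_t)_{t\in\mathbb T}$ be observables with $\lim_{\delta\to0}\limsup_N\sup_{d(s,t)\le\delta}|A_s-A_t|_2=0$. Suppose that for all $N$ and $r$ they are covered by $e^{\mathcal H(r)}$ balls of radius $r$ for $|\cdot|_2$, where $\mathcal H$ is nonincreasing. Then (1.5) holds if*

- *(a) $\int_0^1\mathcal H(r)\,dr<\infty$, or*
- *(b) the $A_t$ commute and $\int_0^1\sqrt{\mathcal H(r)\log(e/r)}\,dr<\infty$.*

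*In particular, on $[0,1]$ it suffices that*
$$|A_t-A_s|_2^2\le C\log^{-\beta}(e/|t-s|) \tag{1.6}$$
*with $\beta>2$, or with $\beta>1$ if the $A_t$ commute.*

Section III shows that neither $\beta=2$ nor, for commuting families, $\beta=1$ is enough.

For Wigner matrices, (1.3) equals $\langle AB\rangle+o(1)$. We then recover the theorem of [BRF25] and extend it to the edge. For a general profile, the covariance stated there has to be replaced by (1.3), as an example in Section III shows. That overlap covariances should depend on the profile and the indices was already pointed out in [ADXY24], and the two-resolvent formula behind (1.3) appears there and in [ER24].

Chaining with moments of fixed order, as in [BRF25], needs polynomial covering numbers. Our proof has three parts.

- A first moment computation shows that slightly perturbed eigenvectors avoid any given set of Gaussian measure $e^{-N^\varepsilon}$.
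- An approximate invariance under rotations of neighboring eigenvectors handles families of $e^{N^{c}}$ observables.
- A Gaussian lemma reduces what remains of the chaos to linear processes.

The first part is a Kac–Rice type argument, with the Gaussian weight familiar from the supersymmetric method. Approximate eigenvectors were used in a different way in [BS19]. The second part also relies on the characteristic flow, as in [CEH23], and on four moment comparison [TV11, KY13]. The difficulty met in the third part is related to the one studied in [ALM20].

## II. Proofs of the main results

An event holds *with overwhelming probability* (w.o.p.) if it has probability at least $1-N^{-D}$ for every $D$ and all large $N$. We write $\xi\prec\zeta$ if $|\xi|\le N^\varepsilon\zeta$ w.o.p. for every $\varepsilon>0$. Estimates are uniform in the indices and over ensembles with the same constants in Definition 1.1.

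Let $G(z)=(W-z)^{-1}$, let $m$ be the Stieltjes transform of $\rho_{sc}$, and let $\Delta_k=N^{-2/3}\min(k,N+1-k)^{-1/3}$. We use the following known results.

**Proposition 2.1** ([EKYY13], [BEK+14], [BL22, Theorem 1.4]). *For $|\operatorname{Re}z|\le10$, $N^{-1+\varepsilon}\le\eta=|\operatorname{Im}z|\le10$ and deterministic unit vectors $x,y$,*
$$\langle G\rangle-m\prec\frac1{N\eta},\qquad\langle x,(G-m)y\rangle\prec\frac1{\sqrt{N\eta}},\qquad\lambda_k-\gamma_k\prec\Delta_k,\qquad\|u_k\|_\infty\prec N^{-1/2}.$$
*For every deterministic orthogonal projection $\Pi$ and all $i,j$,*
$$\langle u_i,\Pi u_j\rangle-\delta_{ij}\langle\Pi\rangle\prec N^{-1}\sqrt{\operatorname{rank}\Pi}. \tag{2.1}$$

Writing an observable $A$ as an integral of its spectral projections, we get $\langle u_i,Au_j\rangle\prec N^{-1/2}$.

We also use Gaussian concentration, hypercontractivity, the Sudakov–Fernique inequality [LT91] and the Hanson–Wright inequality [RV13]. The *width* of a set $D$ is $\mathbb E\sup_{y\in D}\langle y,g\rangle$. By Sudakov's minoration, an $r$-separated subset of a set of width $w$ has at most $e^{Cw^2/r^2}$ points.

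For symmetric $B$,
$$\langle x,Bx\rangle-\langle x',Bx'\rangle=2\Big\langle\frac{x+x'}{\sqrt2},B\frac{x-x'}{\sqrt2}\Big\rangle. \tag{2.2}$$
Together with Jensen's inequality, this gives
$$\mathbb E\sup_B|\langle g,Bg'\rangle|\le\mathbb E\sup_B|\langle g,Bg\rangle-\operatorname{Tr}B|\le2\,\mathbb E\sup_B|\langle g,Bg'\rangle|. \tag{2.3}$$

### 2.1. Approximate eigenvectors

Fix $\kappa\in(0,1/10)$, and set $R=N^\kappa$ and $\eta=R/N$. Let $k\ne\ell$ and $U=(u_k,u_\ell)\in\mathbb R^{N\times2}$. Let $E_1,E_2$ be the points of $\eta\mathbb Z$ nearest to $\lambda_k,\lambda_\ell$, and let $\mathcal E=\operatorname{diag}(E_1,E_2)$.

Given $W$, let $\Xi=(\xi_1,\xi_2)$ have independent centered Gaussian columns with covariances
$$\Sigma_a=\eta^2\big((W-E_a)^2+\eta^2\big)^{-1}.$$
The local law gives $\operatorname{Tr}\Sigma_a\prec R$. For $R^{0.51}\le L\le R^{0.9}$, write
$$\Psi=LU+\Xi=ZT,\qquad T=(\Psi^\top\Psi/N)^{1/2},\qquad Z^\top Z=NI.$$

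Let $dZ$ be the uniform probability on such frames, and let $\mathbb G$ be the standard Gaussian measure. A Gaussian $N\times2$ matrix has the same decomposition, with independent factors and a uniform frame. Let $T_0$ be an independent copy of its second factor, and define
$$V_L=ZT_0=\sqrt N\,(U+\Xi/L)\big(I+O_\prec(\sqrt R/L)\big). \tag{2.4}$$

**Proposition 2.2.**

*(i) There is $C_0$ such that $V_L\notin\mathcal F$ w.o.p., uniformly over deterministic Borel sets with $\mathbb G(\mathcal F)\le e^{-C_0L^2}$.*

*(ii) Suppose that $W=H_0+\sqrt\tau\,\Gamma$, where $\Gamma$ is a GOE matrix with variances $(1+\delta_{ij})/N$, independent of $H_0$. Then $\langle u_i,\Gamma u_j\rangle-\sqrt\tau\lambda_i\delta_{ij}\prec N^{-1/2}$ for all $i,j$.*

Part (ii) is a form of the equipartition principle of [BES21]. Both parts follow from a local limit bound in dimension $2N$.

Fix $\varepsilon>0$ much smaller than $\kappa$, so that all the factors $N^{C\varepsilon}$ below are at most $R^{0.1}$. Call a frame $Z$ with rows $z_i\in\mathbb R^2$ *good* if, with $q_i=z_iz_i^\top-I$,
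$$|z_i|\le N^\varepsilon,\qquad\Big\|\sum_js_{ij}q_j\Big\|\le N^{-1/2+\varepsilon}\qquad\text{for all }i. \tag{2.5}$$
Let $\mathcal G$ be the set of $\Psi=ZT$ with $Z$ good and $\|L^{-2}\Psi^\top\Psi-I\|\le1/2$. Let $\varphi_\eta$ be the density of an $N\times2$ matrix of independent $\mathcal N(0,\eta^2)$ variables.

**Lemma 2.3.** *Let $\Psi=ZT\in\mathcal G$ and $\mathcal E\in\mathbb R^{2\times2}$ be deterministic, with $\|\mathcal E\|\le10$. Let $M$ be the symmetric part of $T\mathcal ET^{-1}$. Then*
$$\mathbb E\big[\mathbf 1_{\max|w_{ij}|\le2N^{-1/2+\varepsilon}}\ \varphi_\eta(W\Psi-\Psi\mathcal E)\big]\le(2\pi\det T)^{-N}\exp\Big(-\frac N4\operatorname{Tr}M^2+\mathcal W_M(Z)+CR\Big),$$
*where $\mathcal W_M$ is a function satisfying $\int_{\rm good}e^{2\mathcal W_M}dZ\le e^R$.*

*Proof.* Condition on the event in the indicator. This increases the left side, keeps the entries independent, and changes their first four moments by $O(N^{-10})$. Put $t_{ij}=\mathbb Ew_{ij}^3$ and $\theta_{ij}=\langle z_i,Mz_j\rangle=O(N^{2\varepsilon})$.

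*Step 1: tilting.* Let $\mathcal R=W\Psi-\Psi\mathcal E$ and $Y_0=\frac12ZMT^{-1}$. Then
$$\operatorname{Tr}Y_0^\top\mathcal R=\frac12\sum_{i,j}\theta_{ij}w_{ij}-\frac N2\operatorname{Tr}M^2,\qquad\varphi_\eta(\mathcal R)=e^{\operatorname{Tr}Y_0^\top\mathcal R+\eta^2\|Y_0\|_F^2/2}\varphi_\eta(\mathcal R+\eta^2Y_0),$$
and $\eta^2\|Y_0\|_F^2\le CR^2/L^2\le R$. Expand the cumulant generating functions and use $\sum_iq_i=0$. This gives
$$\log\mathbb Ee^{\operatorname{Tr}Y_0^\top\mathcal R}=-\frac N4\operatorname{Tr}M^2+\frac14\sum_{i,j}s_{ij}\operatorname{Tr}(Mq_iMq_j)+\frac1{12}\sum_{i\ne j}t_{ij}\theta_{ij}^3+O(N^{C\varepsilon}).$$

Under the tilted law $\tilde{\mathbb E}$, the entries are independent, with fourth moments $O(N^{-2})$ and variances
$$\tilde s_{ij}=s_{ij}+t_{ij}\theta_{ij}+O(N^{-2+C\varepsilon})\qquad(i\ne j).$$
Apply $\cos x\le1-x^2/2+x^4/24$ to the difference of two independent copies of $w_{ij}$. For all real $\omega$ we get
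$$|\tilde{\mathbb E}e^{i\omega w_{ij}}|\le\exp\big(-\tilde s_{ij}\omega^2/2+C\omega^4/N^2\big).$$

*Step 2: Fourier inversion.* The standard normal density $\varphi$ has a majorant of integral at most $1+1/N$ whose Fourier transform is supported in $[-N^\varepsilon,N^\varepsilon]$. Indeed, cutting off $\hat\varphi$ smoothly changes $\varphi(x)$ by at most $e^{-cN^{2\varepsilon}}(1+x^2)^{-1}$. This error is dominated by a small multiple of the convolution of the Fejér and Cauchy kernels.

Use the rescaled majorant in each coordinate, invert the Fourier transform, and multiply the rows of the Fourier variable by $T$. With $\omega_{ij}=\langle z_i,y_j\rangle+\langle z_j,y_i\rangle$, we obtain
$$\tilde{\mathbb E}\varphi_\eta(\mathcal R+\eta^2Y_0)\le\frac{C}{(2\pi)^{2N}(\det T)^N}\int\exp\Big(\sum_{i<j}\Big[-\frac{\tilde s_{ij}\omega_{ij}^2}2+\frac{C\omega_{ij}^4}{N^2}\Big]\Big)dY.$$
The rows of $Y$ are restricted to $|y_i|\le CN^{1/2+\varepsilon}L/R$. In particular,
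$$\max_{i,j}|\omega_{ij}|\le N^{1/2-2\varepsilon}. \tag{2.6}$$

Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. The $\omega_{ij}$ do not change when a multiple of $ZJ$ is added to $Y$. At the cost of a factor $CN$, we may therefore integrate over all $Y$ satisfying (2.6), with the quadratic part of the exponent replaced by $-\mathcal Q(Y)/2$, where
$$\mathcal Q(Y)=\sum_{i<j}\tilde s_{ij}\omega_{ij}^2+N^{-1}(\operatorname{Tr}Y^\top ZJ)^2.$$

*Step 3: the Gaussian integral.* We have
$$\frac12\sum_{i,j}\omega_{ij}^2=N\|Y\|_F^2+\operatorname{Tr}(Z^\top Y)^2\ge N\|Y\|_F^2-\frac12(\operatorname{Tr}Y^\top ZJ)^2,$$
and $\sum_i\omega_{ii}^2\le4N^{2\varepsilon}\|Y\|_F^2$. Hence $\mathcal Q\ge cI$ as a $2N\times2N$ matrix.

Apart from a rank one term of norm $2$, the diagonal blocks of $\mathcal Q$ are $\sum_{j\ne i}\tilde s_{ij}z_jz_j^\top$ and its other blocks are $\tilde s_{ij}z_jz_i^\top$. By (2.5), $\|\mathcal Q-I\|_F\le N^{C\varepsilon}$. Thus
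$$\log\det\mathcal Q\ge\operatorname{Tr}(\mathcal Q-I)-C\|\mathcal Q-I\|_F^2\ge\sum_{i\ne j}t_{ij}\theta_{ij}|z_j|^2-N^{C\varepsilon}.$$

To bound the quartic term, let $\mathcal J=\{j:|y_j|>N^\varepsilon\}$. By (2.6),
$$N^{-2}\sum_{i<j}\omega_{ij}^4\le CN^{8\varepsilon}+CN^{-2\varepsilon}\sum_{j\in\mathcal J}|y_j|^2.$$
Take $c'>0$ small and sum over the possible sets $\mathcal J$. Under the Gaussian law with covariance $\mathcal Q^{-1}\le CI$,
$$\mathbb E\,e^{CN^{-2\varepsilon}\sum_{j\in\mathcal J}|y_j|^2}\le\sum_{\mathcal J}\mathbb E\,e^{c'\sum_{j\in\mathcal J}(2|y_j|^2-N^{2\varepsilon})}\le\big(1+Ce^{-c'N^{2\varepsilon}}\big)^N\le2.$$
This proves the stated inequality with
$$\mathcal W_M(Z)=\frac14\sum_{i,j}s_{ij}\operatorname{Tr}(Mq_iMq_j)+\sum_{i\ne j}t_{ij}\Big(\frac{\theta_{ij}^3}{12}-\frac{\theta_{ij}|z_j|^2}2\Big).$$

*Step 4: the weight.* Split $S=S'+S''$ spectrally, where $S''$ carries the eigenvalues of modulus above $N^{-7\varepsilon}$. Since $|\langle x,S''x'\rangle|\le N^{7\varepsilon}|Sx||Sx'|$, the contribution of $S''$ is $O(N^{9\varepsilon})$ on good frames.

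The rest of $\mathcal W_M$ is a sum of boundedly many terms $\sum b_{ij}f(z_i)\tilde f(z_j)$. Here $f,\tilde f$ are polynomials of degree at most three, with bounded coefficients and Gaussian mean zero. The symmetric matrix $b$ is $S'$ or $(t_{ij}\mathbf 1_{i\ne j})$, so
$$\|b\|\le N^{-7\varepsilon},\qquad\|b\|_F\le C,\qquad|\operatorname{Tr}b|\le CN^{7\varepsilon}.$$

The event $\|T_0-I\|\le N^{-5}$ has probability at least $N^{-C}$. At the cost of a factor $N^C$, we may thus replace the $z_i$ by independent Gaussian vectors conditioned on $|z_i|\le2N^\varepsilon$. The variables $f(z_i)$ are then i.i.d., bounded by $CN^{3\varepsilon}$, and centered up to $O(N^{-10})$.

Since $N^{6\varepsilon}\|b\|\to0$, polarization and the Hanson–Wright inequality bound every fixed exponential moment of each term by $e^{N^{C\varepsilon}}$. Hölder's inequality concludes. ∎

*Proof of Proposition 2.2.* First, $\Psi\in\mathcal G$ w.o.p. The conditions on $\Psi^\top\Psi$ and on $|z_i|$ follow from $\operatorname{Tr}\Sigma_a\prec R$ and delocalization. For the last condition, $\sum_js_{ij}q_j=Z^\top D_iZ/N$, where $D_i=\operatorname{diag}(Ns_{ij}-1)_j$ is an observable. Given $W$, the entries of $\Psi^\top D_i\Psi$ are Gaussian polynomials of degree two. Their $L^2$ norms are at most
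$$C(L^2+\operatorname{Tr}\Sigma_1+\operatorname{Tr}\Sigma_2)\max_{j,j'}|\langle u_j,D_iu_{j'}\rangle|\prec L^2N^{-1/2},$$
and hypercontractivity gives (2.5).

For fixed $\mathcal E$, the conditional law $\nu_{\mathcal E}$ of $\Xi$ has density
$$\varphi_\eta(W\Psi-\Psi\mathcal E)\,e^{-\|\Psi\|_F^2/2}\prod_{a=1,2}|\det(W-E_a-i\eta)|.$$
Let $\Omega$ be the event that $\max|w_{ij}|\le N^{-1/2+\varepsilon}$ and that
$$\log|\det(W-E-i\eta)|\le N(E^2/4-1/2)+2R\qquad\text{for all }E\in\eta\mathbb Z\cap[-3,3].$$
It holds w.o.p. by rigidity, because $\int\log|x-E-i\eta|\,d\rho_{sc}\le E^2/4-1/2+\eta$.

The shift $LU$ has squared Cameron–Martin norm at most $4L^2$. Apply Cauchy–Schwarz and sum over the grid. For every $D$ and every event $\mathcal A$ involving $\Psi$, $\mathcal E$ and the random matrices,
$$\mathbb P(\mathcal A)\le N^{-D}+e^{CL^2}\max_{\mathcal E}\big(\mathbb E[\mathbf 1_\Omega\,\nu_{\mathcal E}(\mathcal A\cap\mathcal G)]\big)^{1/2}. \tag{2.7}$$

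In polar coordinates, Stirling's formula gives
$$d\Psi=N^{O(1)}(2\pi e)^N(\det T)^{N-3}\,d(T^2)\,dZ.$$
Also $\operatorname{Tr}M^2\ge\operatorname{Tr}(T\mathcal ET^{-1})^2=E_1^2+E_2^2$. So the factors exponential in $N$ coming from the determinants, from Lemma 2.3 and from $d\Psi$ have product at most one. For a set $\mathcal F'$ of frames, this yields
$$\mathbb E[\mathbf 1_\Omega\,\nu_{\mathcal E}(\{Z\in\mathcal F'\}\cap\mathcal G)]\le e^{CR}\sup_M\int_{\mathcal F',\,\rm good}e^{\mathcal W_M}dZ\le e^{CR}\Big(\int_{\mathcal F'}dZ\Big)^{1/2}. \tag{2.8}$$
Averaging over $T_0$ gives $\mathbb P(V_L\in\mathcal F)\le N^{-D}+e^{CL^2}\mathbb G(\mathcal F)^{1/4}$, which is (i).

For (ii), fix a symmetric $2\times2$ matrix $B$ with $\|B\|\le1$, and let
$$\Theta=\sqrt N\operatorname{Tr}B\,(Z^\top\Gamma Z/N-\sqrt\tau M).$$
For fixed $\Psi$, weighting by $e^\Theta$ shifts $\Gamma$ by $2N^{-3/2}ZBZ^\top$ and produces the factor $\exp(\operatorname{Tr}B^2-\sqrt{N\tau}\operatorname{Tr}BM)$. In Lemma 2.3, the shift replaces $\mathcal E$ by $\mathcal E-2\sqrt{\tau/N}\,T^{-1}BT$, and hence $M$ by $M-2\sqrt{\tau/N}B$. The resulting change in $-\frac N4\operatorname{Tr}M^2$ cancels that factor up to a constant.

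As in (2.8), we get $\mathbb E[\mathbf 1_\Omega\int_{\mathcal G}e^\Theta d\nu_{\mathcal E}]\le e^{CR}$. By Markov's inequality and (2.7), $\Theta\le CL^2$ w.o.p. Letting $\pm B$ run through a basis, we find that w.o.p.
$$\big\|\Psi^\top\Gamma\Psi-\tfrac{\sqrt\tau}2(\Psi^\top\Psi\mathcal E+\mathcal E\Psi^\top\Psi)\big\|\le CL^4N^{-1/2}.$$
The matrix on the left is a quadratic polynomial in $L$ with leading coefficient $U^\top\Gamma U-\sqrt\tau\mathcal E$. Its values at $L,2L,3L$ bound this coefficient by $CL^2N^{-1/2}$. Since $\kappa$ is arbitrary, (ii) follows. ∎

**Lemma 2.4.**

*(i) Fix $c\in(0,1/2)$. Let $\mathcal N$ be a set of observables and $\mathcal Y$ a bounded set of vectors, each of cardinality at most $e^{CN^c}$. Then w.o.p. $\sqrt N|\langle u_i,Au_j\rangle|\le N^c$ and $\sqrt N|\langle y,u_i\rangle|\le N^c$, for all $A\in\mathcal N$, $y\in\mathcal Y$ and $i,j$.*

*(ii) If $h$ is a deterministic seminorm with $\mathbb Eh(g)\le C$, then $h(\sqrt Nu_j)\prec1$ and $h(\sqrt N\xi_a)\prec R^{0.8}$.*

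*Proof.* (i) Off a set of Gaussian measure $e^{-N^c}$, all the quantities $N^{-1/2}V^\top AV$ and $V^\top y$ are $O(N^{c/2})$. Apply Proposition 2.2(i) with small $\kappa$, and interpolate between $L,2L,3L$ as above.

(ii) Let $\operatorname{Lip}(h)\le C\,\mathbb Eh(g)$ be the Lipschitz constant of $h$. Gaussian concentration and Proposition 2.2(i), used at $L=R^{0.51}$ and at $2L$, give w.o.p.
$$h(\sqrt Nu_k)+L^{-1}h(\sqrt N\xi_a)\le C\big(\mathbb Eh(g)+L\operatorname{Lip}(h)\big). \tag{2.9}$$
Since $\kappa$ and $k$ are arbitrary, $h(\sqrt Nu_j)\prec1$ for all $j$.

Write $h$ as the support function of a symmetric convex set $D$. Let $\mathcal Y$ be a maximal $r$-separated subset of $D$, so that $\log|\mathcal Y|\le C/r^2$. Define
$$h_1(x)=\max_{y\in\mathcal Y}|\langle y,x\rangle|,\qquad h_2(x)=\sup_{y\in2D,\ |y|\le r}\langle y,x\rangle. \tag{2.10}$$
Then $h_1\le h$, $h_2\le2h$ and $h\le h_1+h_2$.

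Take $r=R^{-1/4}$. Given $W$, each $\sqrt N\langle y,\xi_a\rangle$ with $y\in D$ is Gaussian, with variance at most $\operatorname{Tr}\Sigma_a\max_jh(\sqrt Nu_j)^2\prec R$. Thus $h_1(\sqrt N\xi_a)\prec R^{3/4}$. By (2.9), $h_2(\sqrt N\xi_a)\le CL(1+Lr)\le R^{0.8}$ w.o.p. ∎

### 2.2. Families of subexponential size

**Proposition 2.5.** *There is a small $c_0>0$ such that the following holds.*

*(i) Under the covariance assumption of Theorem 1.2, the finite-dimensional distributions converge to the stated Gaussian laws.*

*(ii) Let $\mathcal N$ be a set of observables and $\mathcal Y$ a bounded set of vectors, each of cardinality at most $e^{N^{c_0}}$. Then Theorem 1.3 holds for $\mathcal N$. Moreover, $\max_{\mathcal Y}\sqrt N|\langle y,u_k\rangle|\to0$ in probability if and only if $\mathbb E\max_{\mathcal Y}|\langle y,g\rangle|\to0$.*

Set $\tau=N^{-c_1}$, where $c_1$ is a small absolute constant, and take $c_0$ much smaller than $c_1$. In the lemmas below, $\mathcal N$ and $\mathcal Y$ may have $e^{CN^{c_0}}$ elements, so that we can include sums and differences.

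We first replace $W$ by a matrix with a Gaussian component. Given $v\ge1$ and $m_3$, consider a variable that vanishes with probability $1-1/v$ and otherwise follows the centered two-point law with variance $v$ and third moment $vm_3$. Its first four moments are $0,1,m_3,v+m_3^2$.

Take for $v$ the kurtosis of $w_{ij}$ minus its squared skewness. Rescaling such variables, we obtain $H_0$ with independent centered entries bounded by $CN^{-1/2}$, with variances $s_{ij}-\tau(1+\delta_{ij})/N$ and with third moments $\mathbb Ew_{ij}^3$. The entries of
$$H=H_0+\sqrt\tau\,\Gamma$$
match those of $W$ up to order three, and the fourth moments differ by $O(\tau N^{-2})$.

Partition $\{1,\dots,N\}$ into intervals of length between $1/\tau$ and $2/\tau$, called *blocks*. In Lemmas 2.6 and 2.8, $\lambda_i$ and $\mathbf U=(u_1,\dots,u_N)$ refer to $H$.

**Lemma 2.6.** *Choose boundedly many blocks. Let $O$ be independent of $\mathbf U$, acting by independent Haar orthogonal matrices on these blocks and trivially elsewhere. Then the total variation distance between the laws of $\mathbf U$ and $\mathbf UO$ tends to zero. Moreover, $\mathbb P(\lambda_{k+1}-\lambda_k\le N^{-\delta}\Delta_k)\to0$ for every $\delta>0$.*

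*Proof.* Let $\Lambda=\operatorname{diag}(\lambda_i)$. Given $H_0$, the density of $(\Lambda,\mathbf U)$ with respect to Lebesgue and Haar measure is proportional to
$$\prod_{i<j}(\lambda_j-\lambda_i)\,\exp\Big(-\frac N{4\tau}\operatorname{Tr}(\Lambda-\mathbf U^\top H_0\mathbf U)^2\Big). \tag{2.11}$$
For a block $I\ni k$, rigidity and Proposition 2.2(ii) give
$$\|\Lambda_{II}-\gamma_k\|_F\prec\tau^{-3/2}N^{-2/3},\qquad\|(\mathbf U^\top H_0\mathbf U)_{II}-(1-\tau)\gamma_k\|_F\prec\tau^{-1}N^{-1/2}.$$
Scalar parts do not contribute to the change of the exponent under a rotation in $I$. That change is therefore $O_\prec(\tau^{-7/2}N^{-1/6})=o(1)$, uniformly over the rotations. So the conditional density of $\mathbf UO$ is at least $1-o(1)$ times that of $\mathbf U$, on a set containing $\mathbf U$ w.o.p. This proves the first claim.

For the second, let $\eta=N^\varepsilon\Delta_k$. Let $\psi\ge0$ be a smooth bump, equal to $1$ within $\eta$ of $\gamma_k$ and to $0$ beyond $2\eta$. Integration by parts in (2.11) gives
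$$\mathbb E\sum_{i>k}\Big[\psi'(\lambda_i)+\psi(\lambda_i)\Big(\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}-\frac N{2\sqrt\tau}\langle u_i,\Gamma u_i\rangle\Big)\Big]=0.$$
Call $j$ *near* if $|\lambda_j-\gamma_k|\le3\eta$. There are at most $N^{C\varepsilon}$ near indices w.o.p. We split the inner sum into three parts.

- The indices that are not near contribute $-\operatorname{Re}\operatorname{Tr}G(\lambda_i+i\eta)$, up to $N^{C\varepsilon}/\Delta_k$. By the local law and $2m(z)+z=\sqrt{z^2-4}$, this is $N\lambda_i/2$ to the same precision. By Proposition 2.2(ii), it cancels the term containing $\Gamma$.
- The near indices $j>k$ give, after symmetrization, difference quotients of $\psi$, each of size $O(1/\eta)$.
- The near indices $j\le k$ give positive terms, which w.o.p. include $1/(\lambda_{k+1}-\lambda_k)$.

All terms except the positive ones have polynomially bounded second moments. Hence $\Delta_k/(\lambda_{k+1}-\lambda_k)$ has expectation at most $N^{C\varepsilon}$ on an event of overwhelming probability. Markov's inequality concludes. ∎

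**Lemma 2.7.** *Let $W$ be a generalized Wigner matrix with $|w_{ij}|\le CN^{-1/2}$. Let $f,\tilde f$ be real functions supported in $[-3,3]$ with $C^q$ norm at most one, where $q$ is a large absolute constant. Put $f_n=\int fP_n\,d\rho_{sc}$. Then w.o.p., for all $A\in\mathcal N$ and $y\in\mathcal Y$, the following hold up to errors $O(N^{-1/3})$:*
$$\sqrt N\langle f(W)A\rangle=0,\qquad\langle y,f(W)y\rangle=f_0|y|^2,$$
$$\langle f(W)A\tilde f(W)A\rangle=f_0\tilde f_0\langle A^2\rangle+\frac1N\sum_{n\ge1}f_n\tilde f_n\langle a,S^na\rangle.$$

*Proof.* For a bounded matrix $B$ with diagonal $b$, let $\mathcal S[B]=\operatorname{diag}(Sb)$, so that $\|\mathcal S[B]\|\le\|B\|$. Write $G_a=G(z_a)$, $m_a=m(z_a)$ and $\eta=\min|\operatorname{Im}z_a|\le1$.

Expand $\mathbb E\langle WG_1B\rangle$ and $\mathbb E\langle WG_1AG_2B\rangle$ in cumulants. Up to $O(N^{-1}\eta^{-C})$, the variance terms are the expectations of
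$$-\frac1N\sum_{i,j}s_{ij}(G_1)_{jj}(G_1B)_{ii}\quad\text{and}\quad-\frac1N\sum_{i,j}s_{ij}\big[(G_1)_{jj}(G_1AG_2B)_{ii}+(G_1AG_2)_{jj}(G_2B)_{ii}\big].$$
The remainders are $O(N^{-1/2}\eta^{-C})$ by norm bounds. In the first expansion the remainder is $O(N^{-1}\eta^{-C})$. Indeed, each third cumulant term contains an $(i,j)$ or $(j,i)$ entry of $G_1$ or $G_1B$, and $\sum_{i,j}|Q_{ij}|\le N^{3/2}\|Q\|$ for any matrix $Q$.

The isotropic law and $z+m=-1/m$ now give
$$\mathbb E\langle(G_1-m_1)B\rangle=m_1^2\,\mathbb E\langle(G_1-m_1)\mathcal S[B]\rangle+O(N^{-1+\varepsilon}\eta^{-C}),$$
$$\mathbb E\langle G_1AG_2B\rangle=m_1m_2\big(\langle AB\rangle+\mathbb E\langle G_1AG_2\mathcal S[B]\rangle\big)+O(N^{-1/2+\varepsilon}\eta^{-C}).$$
These bounds are trivial for $\eta\le N^{-1/2}$. Since $|m_a|\le1-c\eta$, both relations can be iterated. The coefficients of $(x-z)^{-1}$ in the basis $(P_n)$ are $(-1)^nm(z)^{n+1}$. The Helffer–Sjöstrand formula therefore proves the two trace statements in expectation. Together with the isotropic law, it also proves the statement about $y$ in expectation.

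For concentration we use [BLM13, Theorem 6.7]: if the squared maximal changes caused by the individual independent variables always sum to at most $v$, then deviations larger than $x$ have probability at most $2e^{-x^2/2v}$.

Write $f(W)=\int\hat f(s)e^{isW}ds$. In a direction $Q$, the two normalized traces have first derivatives at most $CN^{-1/2}\|Q\|_F$ and second derivatives at most $CN^{-1}\|Q\|_F^2$. This gives $v=CN^{-2}$.

For $\langle y,f(W)y\rangle$, let $y(s)=e^{isW}y$. By Duhamel's formula, the effect of changing $w_{ij}$ is bounded by an integral of terms
$$CN^{-1/2}|y_i(s-s')|\big(|y_j(s')|+|s'|N^{-1/2}\big)$$
and of the same terms with $i,j$ exchanged. This gives $v=CN^{-1}$. A union bound finishes the proof. ∎

For blocks $I\ni k$ and $I'\ni\ell$, define
$$b_A=\sqrt{\frac N{|I||I'|}}\big(\langle u_i,Au_j\rangle\big)_{i\in I,j\in I'},\qquad\beta_y=\sqrt{\frac N{|I|}}\big(\langle y,u_i\rangle\big)_{i\in I}.$$

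**Lemma 2.8.** *W.o.p., for all $A\in\mathcal N$ and $y\in\mathcal Y$, the quantities*
$$\|b_A\|_F^2-\sigma_{k\ell}(A,A),\qquad\|b_A\|^4,\qquad|\beta_y|^2-|y|^2,\qquad\text{and }\operatorname{Tr}b_A\text{ if }I=I',$$
*are $O(\tau^{1/9})$.*

*Proof.* Let $\hat A$ be $\sqrt NA$ or $Nyy^\top$. By Lemma 2.4(i), its entries in the eigenbasis of any generalized Wigner matrix are at most $N^{2c_0}$ w.o.p., simultaneously for all $A$ and $y$. Let $\Pi_I$ be the spectral projection of $H$ on the block $I$. We must evaluate
$$\operatorname{Tr}(F^1\hat A\cdots F^n\hat A),\qquad n\in\{1,2,4\}, \tag{2.12}$$
where each $F^a$ is $\Pi_I/|I|$ or $\Pi_{I'}/|I'|$. All integrands below have deterministic polynomial bounds. Estimates holding w.o.p. at each energy and time can therefore be integrated, by Fubini's theorem.

*Smoothing.* Let $\mathcal I=[\gamma_{\min I-1},\gamma_{\max I}]$ and $\eta=\sqrt\tau|\mathcal I|$. For $z=E+i\eta$ with $E\in\mathcal I$, put $\rho=\operatorname{Im}m(z)$ and $F(z)=\operatorname{Im}G(z)/(N\rho)$. The square root behavior of $\rho_{sc}$ gives
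$$N\eta\rho\ge c\tau^{-1/4},\qquad\int_{\mathcal I}\frac{N\rho}{\pi|I|}\,dE=1+O(\tau^{1/4}).$$
At distance $x$ from the endpoints of $\mathcal I$, the Poisson integral of $\mathbf 1_{\mathcal I}$ differs from $\mathbf 1_{\mathcal I}$ by at most $C\min(1,\eta/x,\eta|\mathcal I|/x^2)$. By rigidity,
$$\frac{\Pi_I}{|I|}-\int_{\mathcal I}F(z)\frac{N\rho}{\pi|I|}\,dE$$
has trace norm $O_\prec(\sqrt\tau)$. It is diagonal in the eigenbasis. So it suffices to evaluate (2.12) with $F^a=F(z^a)$.

*Flow.* Let $(H_s)_{s\le\tau}$ be the matrix Brownian motion started at $H_0$, with $H_\tau=H$. Set $\varsigma_s^2=1-(\tau-s)(1+1/N)$, so that $H_s/\varsigma_s$ is a generalized Wigner matrix. With $m=m(z)$, put
$$z_s=z+(1-\varsigma_s^2)m,\qquad\eta_s=\operatorname{Im}z_s,\qquad G_s=(H_s-z_s)^{-1},\qquad F_s=\frac{\operatorname{Im}G_s}{N\rho}.$$
Since $z_s=-1/m-\varsigma_s^2m$, the local law reads $\langle G_s\rangle-m\prec1/(N\eta_s)$. In particular $\operatorname{Tr}F_s\le2$ w.o.p. By Itô's formula,
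$$dG_s=-G_s\,dH_s\,G_s+\big[(\langle G_s\rangle-m)G_s^2+N^{-1}(G_s^3-mG_s^2)\big]ds.$$
In the eigenbasis of $H_s$, the drift of $F_s$ is diagonal, with trace norm $O_\prec(1/(N\eta_s^2))$. Its martingale part has entries $f_{ij}(dH_s)_{ij}$, where
$$|f_{ij}|\le\frac1{N\rho\,|\lambda_i-z_s||\lambda_j-z_s|},\qquad\text{so that}\qquad\sum_{i,j}f_{ij}^2\le\frac4{\eta_s^2}.$$

Every subproduct of (2.12) that begins and ends with $\hat A$ has entries at most $N^{Cc_0}$. Thus the drift of (2.12), cross variations included, and the rate of its quadratic variation are at most $N^{Cc_0}\sum_a1/(N(\eta_s^a)^2)$. Moreover
$$\int_0^\tau\frac{ds}{N\eta_s^2}\le\frac1{N\eta\rho}\le C\tau^{1/4}.$$
By the exponential martingale inequality and a union bound, (2.12) changes by at most $N^{Cc_0}\tau^{1/8}$ between times $0$ and $\tau$, w.o.p. for all $A$ and $y$.

*Initial value.* Let $\mu=\varsigma_0m$. Then $F_0=N^{-1}f(H_0/\varsigma_0)$, where
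$$f(x)=\frac{\operatorname{Im}(x+\mu+1/\mu)^{-1}}{\operatorname{Im}\mu},\qquad f_n=(-1)^n\frac{\operatorname{Im}\mu^{n+1}}{\operatorname{Im}\mu}=P_n(\gamma_k)+O(n^2\tau).$$
Here we used $|\mu-m(\gamma_k+i0)|\le C\tau$.

Since $|\mu|\le\varsigma_0$, the pole $-\mu-1/\mu$ lies at distance at least $c\tau^2$ from $[-2,2]$. Its imaginary part is $O(\operatorname{Im}\mu)$. By rigidity we may cut $f$ off to a function of $C^q$ norm at most $\tau^{-C}$.

The profile of $H_0/\varsigma_0$ differs from $S$ by $O(\tau)$ in norm. Lemma 2.7 therefore gives the claimed values for $n=1,2$, up to $O(\tau)$. For $n=4$, norm bounds give $O(\tau^{-C}/N)$, and $\|b_A\|^4\le\operatorname{Tr}(b_Ab_A^\top)^2$. ∎

**Lemma 2.9.** *Let $\mathbf X$ be the vector of all $X_{k\ell}(A)$ and $\sqrt N\langle y,u_k\rangle$, for $A\in\mathcal N$, $y\in\mathcal Y$ and $k,\ell$ in a set of bounded size. Let $f$ be bounded by one, with derivatives up to order five bounded by $N^{10c_0}$ as multilinear forms on $\ell^\infty$. Then $\mathbb Ef(\mathbf X(W))-\mathbb Ef(\mathbf X(H))\to0$.*

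*Proof.* By averaging, we may assume that $f$ is invariant under sign changes of the eigenvectors. Following [TV11], let $Q_k=\Delta_k^2\sum_{j\ne k}(\lambda_j-\lambda_k)^{-2}$ and
$$\mathcal F=f(\mathbf X)\prod_k\chi(N^{-2c_0}Q_k),$$
where $\chi$ is a smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. This is a smooth function of the matrix, with polynomially bounded derivatives. For $H$, Lemma 2.6 and rigidity show that the cutoffs equal one with probability $1-o(1)$. It thus suffices to compare $\mathbb E\mathcal F$, since the case $f=1$ then removes the cutoffs for $W$.

Replace the entries one at a time. Each intermediate matrix is a generalized Wigner matrix, so Proposition 2.1 and Lemma 2.4(i) apply to it. Add $\zeta$ to its entries $(a,b)$ and $(b,a)$. We claim that w.o.p.
$$|\partial_\zeta^n\mathcal F|\le N^{Cc_0}\qquad\text{for }n\le5\text{ and all real }|\zeta|\le N^{-1/3}. \tag{2.13}$$

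In this range, a resolvent expansion preserves delocalization, so eigenvalues move by $O_\prec(N^{-4/3})$. Put $d_k=N^{-c_0}\Delta_k/2$. If one of the relevant $\lambda_k$ has a neighbor within $d_k$, then $\mathcal F$ vanishes throughout the range.

Otherwise, on the circle $|z-\lambda_k|=d_k/2$ we have
$$\sum_j|\lambda_j-z|^{-1}\prec N^{1+c_0},\qquad\sum_j|\lambda_j-z|^{-2}\prec d_k^{-2},\qquad\max_{i,j}|G_{ij}|\prec N^{c_0}.$$
For complex $|\zeta|\le N^{-2c_0}$, the perturbed resolvent is therefore $G^\zeta=G-GBG$, where $B$ is supported on $\{a,b\}^2$ and has entries $O(|\zeta|)$. In particular $\langle u_i,Bu_j\rangle\prec|\zeta|/N$.

The Riesz projection of $u_k$ is analytic in $\zeta$. It equals $\sum_j\alpha_ju_j$, with
$$\alpha_j-\delta_{jk}\prec\frac{|\zeta|}{N(|\lambda_j-\lambda_k|+d_k)},\qquad\text{so that}\qquad\sum_j|\alpha_j-\delta_{jk}|=o(1).$$
Dividing by $\sqrt{\alpha_k}$ gives the analytic continuation of the normalized eigenvector. All coordinates of $\mathbf X$ are thus $O(N^{c_0})$ on this disc.

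Similarly $\operatorname{Tr}(G^\zeta-G)\prec|\zeta|/(Nd_k^2)$, which gives $\lambda_k(\zeta)-\lambda_k\prec|\zeta|/N$. Evaluating the contribution of $\operatorname{Tr}G$ by residues, we get
$$Q_k(\zeta)=\frac{\Delta_k^2}{2\pi i}\oint\frac{\operatorname{Tr}G^\zeta(z)}{(z-\lambda_k(\zeta))^2}\,dz\prec N^{2c_0}.$$
Cauchy's estimates yield (2.13).

Now expand to fourth order around the matrix whose $(a,b)$ entry vanishes. The total error over all replacements is at most $N^{2+Cc_0}(\tau N^{-2}+N^{-5/2})=o(1)$. ∎

*Proof of Proposition 2.5.* By Lemma 2.9, it suffices to treat $H$. For (ii), apply that lemma as in [CCK13], to a bounded smooth function of $N^{-2c_0}\log\sum_j2\cosh(N^{2c_0}x_j)$. This quantity differs from $\max|x_j|$ by $o(1)$.

By Lemma 2.6, we may replace $\mathbf U$ by $\mathbf UO$. Condition on $\mathbf U$, on the event of Lemma 2.8. In a block $I$, realize the relevant columns of $O$ as $\mathbf g(\mathbf g^\top\mathbf g)^{-1/2}$, where $\mathbf g$ has independent Gaussian columns $g_k\in\mathbb R^I$. The matrix $\mathbf g^\top\mathbf g/|I|$ is the identity up to $O_\prec(\sqrt\tau)$. Up to a uniform error $N^{Cc_0}\sqrt\tau$, our variables become
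$$\frac{\langle g_k,b_Ag_\ell\rangle}{\sqrt{1+\delta_{k\ell}}}\qquad\text{and}\qquad\langle\beta_y,g_k\rangle.$$

A fixed linear combination of the former is a Gaussian quadratic form whose trace and operator norm tend to zero. It is therefore asymptotically normal. Distinct pairs are uncorrelated, and polarization in Lemma 2.8 identifies the covariances. This proves (i).

For (ii), add to $\mathcal N$ its negatives and zero. Given $g'$, the Gaussian processes $\langle g,b_Ag'\rangle$ and $N^{-1/2}\langle g,Ag'\rangle$ have canonical distances $|b_{A-A'}g'|$ and $N^{-1/2}|(A-A')g'|$. By Lemma 2.8 and concentration, w.o.p. both are comparable to $|A-A'|_2$, up to an additive error $\tau^{1/40}$.

Add independent Gaussian variables of that size to either process and apply the Sudakov–Fernique inequality. Since $\tau^{1/40}\sqrt{\log|\mathcal N|}\to0$, we get
$$c\,\mathfrak m(\mathcal N)-o(1)\le\mathbb E\max_A|\langle g,b_Ag'\rangle|\le C\,\mathfrak m(\mathcal N)+o(1).$$
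By (2.3), the same holds for $\langle g,b_Ag\rangle$ when $k=\ell$.

The first two moments of the supremum of a chaos are comparable. By the Paley–Zygmund inequality, such a supremum tends to zero in probability exactly when its mean does. The linear statement follows in the same way, since $|\beta_{y-y'}|=|y-y'|+O(\tau^{1/18})$. ∎

### 2.3. Gaussian chaos with small coefficients

After a net is removed, we are left with observables for which $|B|_2$ is polynomially small. Their supremum need not concentrate. For instance, let $e$ be a unit vector and consider the matrices $qe^\top+eq^\top$ with $q\perp e$ and $|q|\le1$. The supremum of the chaos is then of order $|\langle e,g\rangle|+|\langle e,g'\rangle|$. The next lemma shows that seminorms always account for this.

**Lemma 2.10.** *Let $r=N^{-c_0/4}$ and $n=r^{-1/8}$. Let $\mathcal B$ be a set of observables with $\|B\|\le1$, $|B|_2\le r$ and $\mathfrak m=\mathfrak m(\mathcal B)\le1$. Put*
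$$\Phi(x,x')=N^{-1/2}\sup_{B\in\mathcal B}|\langle x,Bx'\rangle|,\qquad h(x)=\mathbb E\Phi(g,x).$$
*There is a seminorm $h_0$ with $\mathbb Eh_0(g)\le2$ such that, off a set of pairs $(x,x')$ of Gaussian measure $e^{-n}$,*
$$\Phi(x,x')+\Phi(x,x)+\Phi(x',x')\le C\big(h(x)+h(x')+\mathfrak m\big)+o(1), \tag{2.14}$$
$$\Phi(x,x')\ge\max\Big(h_0(x),\ \tfrac12\big(h(x')-\mathbb Eh_0(g)\big)\Big)-o(1). \tag{2.15}$$

*Proof.* We may take $\mathcal B$ compact, convex and symmetric. The set $D_x=\{Bx/\sqrt N:B\in\mathcal B\}$ has width $h(x)$, and it is $N^{-1/2}$-Lipschitz in $x$ for the Hausdorff distance. The seminorm $h$ is the support function of a convex set $D$ of width $\mathfrak m$.

Let $\delta=r^{1/4}$. Call $w\in\mathbb R^N$ *central* if $\mathbb E\operatorname{dist}(w,D_g)\le2\delta$. By the symmetry of $\Phi$, a central point satisfies $\langle w,x\rangle\le h(x)+2\delta|x|$ for all $x$. It therefore lies within $2\delta$ of $D$.

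*Step 1: the sets $D_x$ stay close to the central points.* Let $\mathcal F$ be the set of $x$ for which $D_x$ contains a point $y(x)=B(x)x/\sqrt N$ at distance more than $\delta$ from every central point. Choose $B(x)$ measurably. We show that $\mathbb G(\mathcal F)<e^{-2n}$.

Suppose not. Let $x,x'$ be standard Gaussian vectors, independent given $g$, each with correlation $1/2$ with $g$. Write $g=\frac12x+\frac{\sqrt3}2g''$, with $g''$ independent of $x$. Given $x\in\mathcal F$, we have $|B(x)g''|\le2r\sqrt N$ with probability at least $3/4$. In that case $\operatorname{dist}(y(x),2D_g)\le4r$.

Except with probability $e^{-2n}/4$, we have $h(g)\le C\sqrt n$. The set $2D_g$ is then covered by $e^{Cn/r^2}$ balls of radius $r$. Cauchy–Schwarz, first over these balls and then in $g$, gives
$$\mathbb P\big(x,x'\in\mathcal F,\ |y(x)-y(x')|\le10r\big)\ge e^{-Cn/r^2}.$$

Let $\mathcal F_w=\{x\in\mathcal F:|y(x)-w|\le\delta\}$. Since $x,x'$ have correlation $1/4$, hypercontractivity gives $\mathbb P(x,x'\in\mathcal F_w)\le\mathbb G(\mathcal F_w)^{8/5}$. Integrate over $w\in\mathbb R^N$ and divide by the volume of a ball of radius $\delta$:
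$$(1-10r/\delta)^Ne^{-Cn/r^2}\le\sup_w\mathbb G(\mathcal F_w)^{3/5}.$$
So $\mathbb G(\mathcal F_w)\ge e^{-CNr/\delta}$ for some $w$. On $\mathcal F_w$ we have $\operatorname{dist}(w,D_x)\le\delta$, and concentration yields
$$\mathbb E\operatorname{dist}(w,D_g)\le\delta+C\sqrt{r/\delta}\le2\delta.$$
Thus $w$ is central, which contradicts $\mathcal F_w\ne\emptyset$.

*Step 2: the upper bound.* For $x'\notin\mathcal F$, every point of $D_{x'}$ is the sum of a point of $D$ and a point of $D_{x'}-D$ of norm at most $3\delta$. The latter points form a set of width at most $h(x')+\mathfrak m$. By concentration in $x$, off a set of measure $2e^{-2n}$,
$$\Phi(x,x')\le h(x)+h(x')+\mathfrak m+C\delta\sqrt n.$$

For all $x$ outside a set of measure $4e^{-2n}$, this bound holds for the pair $(x\pm g)/\sqrt2$ with probability at least $1/2$. By (2.3) and Markov's inequality, we may choose such a $g$ with $\Phi(g,g)+h(g)\le12\mathfrak m$. Then (2.2) bounds $\Phi(x,x)$, and (2.14) follows.

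*Step 3: the lower bound.* Let $\mathcal Y$ be a maximal $\sqrt\delta$-separated set of central points. Sudakov's minoration in $D$ gives $\log|\mathcal Y|\le C/\delta$. Put $h_0(x)=\max_{w\in\mathcal Y}|\langle w,x\rangle|$.

Moving each point of $\mathcal Y$ by at most $3\delta$ changes this maximum by at most $C\delta(\delta^{-1/2}+\sqrt n)=o(1)$, both in mean and off a set of measure $e^{-2n}$. In particular $\mathbb Eh_0(g)\le\mathfrak m+o(1)$.

By concentration and a union bound, off a set of $x'$ of measure $e^{-2n}$, each $w\in\mathcal Y$ lies within $3\delta$ of some $y_w\in D_{x'}$. This gives $\Phi(x,x')\ge h_0(x)-o(1)$.

If also $x'\notin\mathcal F$, each point of $D_{x'}$ is within $2\sqrt\delta$ of some $y_w$. By convexity and symmetry,
$$D_{x'}\subset\{y_w\}+2D',\qquad D'=\{y\in D_{x'}:|y|\le\sqrt\delta\}.$$
So $D'$ has width at least $\frac12(h(x')-\mathbb Eh_0(g))-o(1)$. Finally $\Phi(x,x')\ge\sup_{y\in D'}\langle y,x\rangle$. Off a set of $x$ of measure $e^{-2n}$, this supremum is within $C\sqrt{\delta n}=o(1)$ of that width. ∎

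### 2.4. Conclusion

*Proof of Theorem 1.3.* Limits of random variables are in probability. Keep $r$ and $n$ from Lemma 2.10. In Section 2.1 take $\kappa=c_0/100$, so that $R^2=o(n)$. If $k=\ell$, complete $u_k$ to the frame $U$ with any other eigenvector. Write $\sqrt NU=(x_1,x_2)$, and write $V_L=(v_1,v_2)$ for $L=R^{0.9}$.

*Step 1: seminorms.* Let $h$ be any deterministic seminorm with $\mathbb Eh(g)\le C$. By (2.4) and Lemma 2.4(ii),
$$h(v_a-x_a)\prec R^{-0.1}. \tag{2.16}$$
We claim that
$$h(x_a)\to0\quad\Longleftrightarrow\quad\mathbb Eh(g)\to0. \tag{2.17}$$
It suffices to check this for the two seminorms in (2.10), built with the present value of $r$. For $h_1$ it is Proposition 2.5(ii). The seminorm $h_2$ is $r$-Lipschitz, so Proposition 2.2(i) gives $h_2(v_a)=\mathbb Eh_2(g)+O(rR)$ w.o.p. We conclude by (2.16).

*Step 2: removing a net.* We may assume $\|B\|\le1$ on $\mathcal B$. Let $\mathcal N\subset\mathcal B$ be a maximal $r$-separated set for $|\cdot|_2$.

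Suppose that $|\mathcal N|>e^{N^{c_0}}$ along a subsequence, and keep $\lfloor e^{N^{c_0}}\rfloor$ of its elements. For these, the vectors $Bg'/\sqrt N$ are $r/2$-separated w.o.p. By Sudakov's minoration, this subset has $\mathfrak m\ge crN^{c_0/2}\to\infty$. By Proposition 2.5(ii), both sides of the equivalence then fail.

Otherwise the theorem holds for $\mathcal N$. Let $\pi B$ be a point of $\mathcal N$ nearest to $B$. Each side of the equivalence holds for $\mathcal B$ exactly when it holds for both $\mathcal N$ and $\{(B-\pi B)/2\}$. It remains to treat the latter set. After dividing it by $\max(1,\mathfrak m)$, we may assume the hypotheses of Lemma 2.10.

*Step 3: removing the perturbation.* By Proposition 2.2(i), $V_{L'}$ satisfies (2.14) and (2.15) w.o.p., for every admissible $L'$. Use (2.14) at $L'=jR^{0.8}$ for $j=1,2,3$. With Lemma 2.4(ii), it gives
$$\sup_B\sqrt N\,\|(U+\Xi/L')^\top B(U+\Xi/L')\|\prec1.$$
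The three coefficients of this polynomial in $1/L'$ are therefore $O_\prec(1)$, $O_\prec(R^{0.8})$ and $O_\prec(R^{1.6})$, uniformly in $B$. Evaluating at $L$ and using (2.4), we get
$$\Phi(v_a,v_b)-\Phi(x_a,x_b)\prec R^{-0.1},\qquad a,b\in\{1,2\}. \tag{2.18}$$
The supremum in the theorem is $\Phi(x_1,x_2)$ if $k\ne\ell$, and $\Phi(x_1,x_1)/\sqrt2$ if $k=\ell$.

*Step 4: sufficiency.* If $\mathfrak m=\mathbb Eh(g)\to0$, then $h(v_a)\to0$ by (2.16) and (2.17). The supremum tends to zero by (2.14) and (2.18).

*Step 5: necessity.* Suppose that $k\ne\ell$ and that the supremum tends to zero. By (2.18) and (2.15), $h_0(v_1)\to0$. So $\mathbb Eh_0(g)\to0$, by Step 1. The second bound in (2.15) now gives $h(v_2)\to0$, and Step 1 gives $\mathfrak m\to0$.

If $k=\ell$, let $(\hat x_1,\hat v_1)$ be an independent copy of $(x_1,v_1)$, and put $v_\pm=(v_1\pm\hat v_1)/\sqrt2$. By (2.2) and (2.18), $\Phi(v_+,v_-)\to0$.

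The pair $(v_+,v_-)$ satisfies (2.15) w.o.p. Indeed, the exceptional set for $(v_1,\hat v_1)$ has Gaussian measure at most $e^{-n}$. Its sections have measure at most $e^{-n/2}$, outside a set of measure $e^{-n/2}$, and we apply Proposition 2.2(i) to each copy in turn.

Because of the random signs, $x_1+\hat x_1$ and $x_1-\hat x_1$ have the same law. If a seminorm of either tends to zero, so does the same seminorm of $x_1$. The preceding argument thus gives first $\mathbb Eh_0(g)\to0$ and then $\mathfrak m\to0$. ∎

*Proof of Theorem 1.2.* The finite-dimensional distributions converge by Proposition 2.5(i). Statement 1 is then equivalent to asymptotic equicontinuity [vdVW96, Section 1.5], namely to
$$\sup_{d(s,t)\le\delta_N}|X_{k_i\ell_i}(A_{i,s}-A_{i,t})|\to0\ \text{ in probability, for all }i\text{ and all }\delta_N\to0.$$
By Theorem 1.3, this is equivalent to (1.5). ∎

*Proof of Corollary 1.4.* Let $\mathcal B$ be the set of increments $B=A_s-A_t$ with $|B|_2\le\delta$. It has $r$-nets of logarithmic size at most $2\mathcal H(r/4)$. We chain along $r=2^{-j}\delta$.

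Consider at most $e^n$ links with $|B|_2\le r$, where $n\ge1$. Since $\|B\|\le\sqrt Nr$, the Hanson–Wright inequality bounds the expected maximum of $N^{-1/2}|\langle g,Bg'\rangle|$ by $Crn$. Hence $\mathfrak m(\mathcal B)\le C\int_0^\delta(1+\mathcal H(r))\,dr$, which proves (a).

In case (b), rotation invariance of $(g,g')$ lets us take the matrices diagonal. Put $\zeta=N^{-1}\sum_ie^{(g'_i)^2/4}$, so that $\zeta\ge1$ and $\mathbb E\zeta=\sqrt2$. Split the coordinates according to whether $(g_i')^2\le16\log(e/r)$. For all bounded diagonal $B$ with $|B|_2\le r\le1$, this gives
$$N^{-1}|Bg'|^2\le C\zeta r^2\log(e/r).$$
Gaussian chaining, conditionally on $g'$, yields $\mathfrak m(\mathcal B)\le C\int_0^\delta\sqrt{(1+\mathcal H(r))\log(e/r)}\,dr$.

Finally, (1.6) allows $\mathcal H(r)=Cr^{-2/\beta}$. ∎

## III. Examples and counterexamples

*Brownian bridge with a variance profile.* Let $A_t$ be the traceless part of the projection on the first $\lfloor Nt\rfloor$ coordinates. This family has jumps, so it does not satisfy (1.2). Corollary 1.4 applies with $\mathcal H(r)=C\log(e/r)$. For Wigner matrices, the limit is the Brownian bridge at all indices.

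Now let $N$ be even, and let $\epsilon_i$ equal $1$ on the first half of the indices and $-1$ on the second. Take $s_{ij}=(1+\theta\epsilon_i\epsilon_j)/N$ with $|\theta|<1$. If $\gamma_k$ and $\gamma_\ell$ converge, the limiting covariance is
$$K(s,t)=s\wedge t-st+(\vartheta-1)\min(s,1-s)\min(t,1-t),$$
where $\vartheta$ is the value of (1.4) at the limiting energies. For the middle eigenvector, $\vartheta=1/(1-\theta^2)$. For the extreme ones, $\vartheta=(1+\theta)/(1-\theta)^3$.

For the same profile, $A_t=t\operatorname{diag}(\epsilon_i)$ satisfies the hypotheses of [BRF25]. Its limiting covariance is $\vartheta st$, whereas $\langle A_sA_t\rangle=st$. The series in (1.3) therefore cannot be dropped, even in the bulk.

*White noise indexed by functions.* Let $x_1,\dots,x_N\in[0,1]^n$ be asymptotically equidistributed. Let $\mathbb T$ be the uniform closure of the unit ball of $C^\alpha([0,1]^n)$, and let $A_f$ be the traceless part of $\operatorname{diag}(f(x_i))$. One may take $\mathcal H(r)=Cr^{-n/\alpha}$ [vdVW96, Theorem 2.7.1]. Corollary 1.4(b) therefore applies whenever $\alpha>n/2$, which is the classical range for empirical processes. For Wigner matrices, the limit has covariance $\int f\tilde f-\int f\int\tilde f$.

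*The exponent $\beta=2$.* Let $\Pi$ be a projection of rank $n=\lfloor\sqrt N\rfloor$. Let $(q_t)_{t\in[0,1]}$ be a $C5^n$-Lipschitz path in the unit ball of its range, visiting a $1/2$-net of the unit sphere. Let $A_t$ be the traceless part of $q_tq_t^\top$. Then
$$|A_t-A_s|_2^2\le CN^{-1}\min(1,25^n|t-s|^2)\le C\log^{-2}(e/|t-s|).$$
All covariances tend to zero, so the only possible continuous limit is zero. But by (2.1),
$$\sup_tX_{kk}(A_t)\ge\sqrt{N/2}\,\big(|\Pi u_k|^2/4-1/N\big)\longrightarrow\frac1{4\sqrt2}$$
in probability. Convergence thus fails for every generalized Wigner matrix.

*The exponent $\beta=1$.* For $2\le j<N/2$, let $D_j=\operatorname{diag}(\sqrt2\cos(2\pi ij/N))_{i\le N}$. These matrices are traceless and orthonormal for $|\cdot|_2$. Let $\phi_j$ be the tent function of height one on $[1/(j+1),1/j]$. The commuting family
$$A_t=\sum_j\frac{\phi_j(t)}{\sqrt{\log j}}\,D_j$$
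satisfies (1.6) with $\beta=1$. For a Wigner matrix, the values of the process at the peaks converge to independent $\mathcal N(0,1/\log j)$ variables. Their upper limit is almost surely $\sqrt2$, while the process vanishes at $0$. No continuous limit exists.
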